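# On the Auxiliary Problem Method for Equilibrium Problems: An Elementary Proof of Existence and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Huang, Lan, and Teo on the auxiliary problem method for equilibrium problems. Under their compactness condition, each auxiliary problem is uniquely solvable. If, in addition, the original problem is solvable and their quadratic growth and step size conditions hold, the iterates converge in norm. All three assertions are derived from one identity, and minimization on a compact set and on line segments replaces the KKM principle. The derivative of the auxiliary function must be strongly monotone, but its weak-to-strong continuity is not needed, nor is reflexivity of the space. The bifunction is assumed convex and weakly lower semicontinuous in its second variable, and need not be affine there.

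## 1. Introduction

Let $K$ be a nonempty convex subset of a real normed space $X$, and let $f:K\times K\to\mathbb R$ vanish on the diagonal. The equilibrium problem, in the form given by Blum and Oettli [1], asks for a point $\hat x\in K$ with

$$f(\hat x,y)\ge 0,\quad \forall y\in K. \tag{1.1}$$

Two familiar instances are the following.

(1) For $f(x,y)=m(y)-m(x)$, where $m:K\to\mathbb R$, problem (1.1) is the minimization of $m$ on $K$.

(2) For $f(x,y)=\langle T(x),y-x\rangle+m(y)-m(x)$, where $T$ maps $K$ into the dual $X^*$, it is the mixed variational inequality

$$\langle T(\hat x),y-\hat x\rangle+m(y)-m(\hat x)\ge0,\quad\forall y\in K. \tag{1.2}$$

The auxiliary problem method approximates $\hat x$ by solving a sequence of regularized problems. Cohen [2] developed it for variational inequalities, and Zhu and Marcotte [3] analyzed it for co-coercive operators. Mastroeni [4] and Chen and Wu [5] carried it over to (1.1).

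In [6, Theorem 3.2], Huang, Lan, and Teo proved that the method is well defined and strongly convergent in a reflexive Banach space, under conditions recalled in Section 3. Their set $K$ need not be closed. They solve the auxiliary problem with Fan's KKM theorem [7], followed by a passage to the limit that uses a weak-to-strong continuity assumption. Uniqueness and convergence are then obtained by two further calculations.

When $K$ is closed, it is standard to treat the auxiliary problem as a strongly convex program, as in [4]. Short convergence arguments of this kind in Hilbert spaces are given by Muu and Le [8, Theorem 1] and Hieu [9, Lemma 3.4]. These arguments do not give the existence assertion of [6], because a strongly convex function may have no minimizer on a set that is not closed.

In this paper, we prove the whole of [6, Theorem 3.2] using only one-variable calculus and the Weierstrass theorem. The main observation is that the compactness condition of [6] places the minimizer of the objective on every segment issuing from a fixed point inside one compact set. The minimizer on that set is therefore a global one. The same identity that shows this also gives uniqueness and the convergence estimate. That identity is a form of the three-point identity of Chen and Teboulle [10], and the convergence estimate is the classical one used in [2–6]. We claim no novelty for either.

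## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the pairing of $X^*$ with $X$, and $[x,y]$ for the segment joining $x$ and $y$. Semicontinuity is understood relative to $K$.

*Definition 2.1.* A function $\varphi:K\to\mathbb R$ is called differentiable, with derivative $\varphi':K\to X^*$, if its Bregman distance

$$D(y,x)=\varphi(y)-\varphi(x)-\langle\varphi'(x),y-x\rangle \tag{2.1}$$

satisfies, for all $x,y\in K$,

$$D\big(x+t(y-x),x\big)=o(t)\quad\text{as }t\downarrow0. \tag{2.2}$$

Every Fréchet differentiable function has this property. For $\mu>0$, the derivative is called $\mu$-strongly monotone if

$$\langle\varphi'(y)-\varphi'(x),y-x\rangle\ge\mu\|y-x\|^2,\quad\forall x,y\in K. \tag{2.3}$$

We need two standard facts.

**Lemma 2.2.** *If $\varphi'$ is $\mu$-strongly monotone, then $D(y,x)\ge\frac{\mu}{2}\|y-x\|^2$ for all $x,y\in K$.*

*Proof.* Put $v=y-x$ and $h(t)=D(x+tv,x)$. Applying (2.2) at $x+tv$, towards $y$ and towards $x$, shows that $h$ is differentiable on $[0,1]$ with $h'(t)=\langle\varphi'(x+tv)-\varphi'(x),v\rangle$. By (2.3), $h'(t)\ge\mu t\|v\|^2$. Hence $h(t)-\frac{\mu}{2}t^2\|v\|^2$ is nondecreasing. It vanishes at $t=0$, so it is nonnegative at $t=1$. □

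**Lemma 2.3** (Weierstrass). *A weakly lower semicontinuous real function attains its minimum on every nonempty weakly compact set, and in particular on every segment.*

## 3. Main results

Fix $\rho>0$ and a differentiable function $\varphi:K\to\mathbb R$. Given $x_n\in K$, the auxiliary problem of [6] is to find $x_{n+1}\in K$ such that

$$\rho f(x_n,y)-\rho f(x_n,x_{n+1})+\langle\varphi'(x_{n+1})-\varphi'(x_n),y-x_{n+1}\rangle\ge0,\quad\forall y\in K. \tag{3.1}$$

**Theorem 3.1.** *Let $K$ be a nonempty convex subset of a real normed space, let $f:K\times K\to\mathbb R$, let $\varphi:K\to\mathbb R$ be differentiable, and let $\rho>0$ and $x_n\in K$. Assume the following.*

(i) *For each $x\in K$, the function $f(x,\cdot)$ is convex and weakly lower semicontinuous.*

(ii) *$\varphi'$ is $\mu$-strongly monotone.*

(iii) *There are a weakly compact set $C\subset K$ and a point $y_0\in K$ such that*

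$$\rho f(x_n,x)-\rho f(x_n,y_0)>\langle\varphi'(x)-\varphi'(x_n),y_0-x\rangle,\quad\forall x\in K\setminus C. \tag{3.2}$$

*Then (3.1) has exactly one solution $x_{n+1}$.*

*Suppose further that the iteration starts at $x_0\in K$, that* (iii) *holds at every step, with $C$ and $y_0$ allowed to depend on $n$, and that the following holds.*

(iv) *There are constants $a,c\in\mathbb R$ and $b>0$ such that, for all $z\in K$ and $n\ge0$,*

$$
\begin{aligned}
&f(x_n,x_{n+1})-f(x_n,z)-f(z,x_{n+1})\\
&\qquad\ge a\|x_n-x_{n+1}\|^2+b\|x_n-z\|^2+c\|x_n-x_{n+1}\|\,\|x_n-z\|.
\end{aligned}\tag{3.3}
$$

*If (1.1) has a solution $\hat x$ and*

$$\rho\,(c^2-4ab)<2b\mu, \tag{3.4}$$

*then $\sum_n\|x_n-\hat x\|^2<\infty$. In particular, $x_n\to\hat x$ in norm.*

*Proof.* For $x,y\in K$, set

$$
\begin{aligned}
J(y)&=\rho f(x_n,y)+D(y,x_n),\\
G(x,y)&=\rho f(x_n,y)-\rho f(x_n,x)+\langle\varphi'(x)-\varphi'(x_n),y-x\rangle .
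\end{aligned}
$$

A point $x$ solves (3.1) exactly when $G(x,\cdot)\ge0$ on $K$, and (3.2) says that $G(x,y_0)<0$ for $x\notin C$. Substituting (2.1) gives the identity

$$J(y)-J(x)=G(x,y)+D(y,x). \tag{3.5}$$

By (i), $G(x,\cdot)$ is convex and weakly lower semicontinuous, and it vanishes at $x$. Since $D\ge0$, we have $J\ge J(x)+G(x,\cdot)$, so $J$ is weakly lower semicontinuous at every $x\in K$. Moreover,

$$\text{if $x$ minimizes $J$ on $[x,y]$, then } G(x,y)\ge0. \tag{3.6}$$

Indeed, (3.5), the convexity of $G(x,\cdot)$, and (2.2) give $0\le J(x+t(y-x))-J(x)\le t\,G(x,y)+o(t)$ as $t\downarrow0$.

*Existence.* We have $y_0\in C$, because $G(y_0,y_0)=0$. By Lemma 2.3, $J$ has a minimizer $u$ on $C$. Given $y\in K$, let $w$ minimize $J$ on $[y_0,y]$. Then $G(w,y_0)\ge0$ by (3.6), so $w\in C$, and therefore

$$J(y)\ge J(w)\ge J(u).$$

Thus $u$ minimizes $J$ on all of $K$. By (3.6), it solves (3.1).

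*Uniqueness.* By (3.5), any solution $x_{n+1}$ satisfies

$$J(y)-J(x_{n+1})\ge D(y,x_{n+1}),\quad\forall y\in K. \tag{3.7}$$

The right side is positive for $y\ne x_{n+1}$, so $x_{n+1}$ is the only minimizer of $J$.

*Convergence.* Write $s=\|x_n-x_{n+1}\|$ and $r=\|x_n-\hat x\|$. Take $y=\hat x$ in (3.7), and then use Lemma 2.2, (3.3) with $z=\hat x$, and $f(\hat x,x_{n+1})\ge0$. This gives

$$
\begin{aligned}
D(\hat x,x_n)-D(\hat x,x_{n+1})&\ge D(x_{n+1},x_n)+\rho\big[f(x_n,x_{n+1})-f(x_n,\hat x)\big]\\
&\ge\Big(\frac\mu2+a\rho\Big)s^2+c\rho\,sr+b\rho\,r^2 .
\end{aligned}\tag{3.8}
$$

The last quadratic form has $b\rho>0$, and its discriminant $\rho\,[\rho(c^2-4ab)-2b\mu]$ is negative by (3.4). It is therefore positive definite, and so it is at least $\delta r^2$ for some $\delta>0$ independent of $n$. Summing (3.8) and using $D\ge0$, we obtain

$$\delta\sum_{n\ge0}\|x_n-\hat x\|^2\le D(\hat x,x_0)<\infty. \qquad\square$$

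*Remark 3.2.* Theorem 3.1 contains [6, Theorem 3.2], whose hypotheses are obtained from ours by adding the following requirements:

(a) $X$ is a reflexive Banach space;

(b) $f(x,\cdot)$ is affine;

(c) $\varphi$ is Fréchet differentiable, and $\varphi'$ is sequentially continuous from the weak to the strong topology;

(d) $C$ is compact, and (3.2) holds for every $\rho>0$;

(e) $a\le0$ and $\mu+2a\rho\ge0$.

Norm compact sets are weakly compact, so either reading of "compact" in (d) is covered. The step size bound $\rho<2b\mu/(c^2-4ab)$ of [6] is (3.4), the quotient being read as $+\infty$ when $a=c=0$.

*Remark 3.3.* The simplification over [6] lies in two places. First, the existence argument needs neither the KKM theorem, which rests on Brouwer's theorem, nor the verification of the covering property, nor the removal of closures by a limit argument. Second, uniqueness and the first line of (3.8) are read off from (3.7), so they need no separate expansions.

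The proof also uses less than the convex programming arguments of [8, 9]. It needs no subdifferential calculus, no growth estimate for $J$ at infinity, and no weak compactness of balls. Condition (iii) takes over the role of closedness of $K$, and it cannot simply be omitted. For $K=(0,\infty)$, $f(x,y)=y-x$, $\varphi(x)=x^2/2$, and $x_n=\rho=1$, conditions (i) and (ii) hold. But $J(y)=(y^2-1)/2$ has no minimizer on $K$, so by (3.7) problem (3.1) has no solution.

*Example 3.4.* Let $K$ be the open unit ball of an infinite-dimensional Hilbert space, and take $\varphi(x)=\frac12\|x\|^2$, $f(x,y)=\langle x,y-x\rangle$, and $0<\rho\le2$. Then (i) and (ii) hold with $\mu=1$, and $\hat x=0$ solves (1.1). Since

$$G(x,y)=\langle x-(1-\rho)x_n,\,y-x\rangle,$$

condition (iii) holds with $y_0=(1-\rho)x_n$ and $C=\{y_0\}$, and $x_{n+1}=(1-\rho)x_n$. Also,

$$f(x,y)-f(x,z)-f(z,y)=\|x-z\|^2+\langle x-z,y-x\rangle,$$

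so (iv) holds with $a=0$, $b=1$, and $c=-1$. Thus (3.4) reads $\rho<2$.

Theorem 3.1 applies for these values of $\rho$. The theorem of [6] does not, because $\varphi'$ is the identity, which violates (c) along one half of an orthonormal sequence. For $\rho=2$ and $x_0\ne0$, the iterates alternate between $x_0$ and $-x_0$. Hence the inequality in (3.4) must be strict.
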